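\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Limited Voting with Candidate Entry:\\ From Equilibrium to Proportionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Limited Voting (LV), each voter marks $l$ candidates and the $k$ candidates with most marks are elected. On a fixed set of candidates, the rule fails even justified representation. We let candidates decide whether to run, at a cost, and we allow arbitrary approval profiles. Counting expected votes, we show that if voters choose uniformly among their sincere ballots, then pure equilibria exist and, up to tie-breaking, are exactly the local optima of an explicit Thiele rule. For $l=1$ this rule is Proportional Approval Voting (PAV), so every pure equilibrium satisfies EJR+. For larger $l$, the same guarantee holds for claims to at least $l$ seats. We also prove a converse, for voters who need not mark disapproved candidates and who disapprove of at least $k+1-l$ candidates. Every sincere behaviour with non-uniform marking probabilities in some contest among $k+1$ candidates leaves some election without a pure equilibrium. In this setting and with $l=1$, stability alone thus leads to PAV. Further results treat mixed equilibria, parties with overlapping support and, for $l=1$, colluding voters.
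\end{abstract}

\section{Introduction}

Limited Voting (LV) fills $k$ seats by giving every voter $l\le k$ marks and electing the $k$ candidates who collect most of them. The case $l=1$ is the Single Non-Transferable Vote (SNTV). Venema-Los, Christoff and Grossi \cite{VCG} asked whether this small change to approval voting (AV) buys better representation. They found that it can, when voters are organised in parties or nested parties and follow instructions. On general profiles their answer is negative: LV fails justified representation, and its worst-case guarantees for diversity and for welfare are both $0$.

That analysis holds the set of candidates fixed. We show that the answer changes once candidates choose whether to run.

\paragraph{Motivation}
Under AV, a candidate's score does not depend on who else runs. Under LV it does, because candidates with common supporters split their votes. If running is costly, this affects who appears on the ballot.

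\begin{example}\label{ex:parties}
Let $k=3$ and $l=1$. Eight voters approve $a_1,\dots,a_8$, and four voters approve $b_1,b_2,b_3$. AV gives all seats to the first group. Suppose that under LV each voter marks a random approved candidate among those who run. If all candidates run, each $a_j$ expects $1$ vote and each $b_j$ expects $4/3$, so on expected votes all seats go to the second group. But the losers would rather not have run. If only $a_1,a_2,b_1$ run, no entrant can outpoll any of them. Every committee with this property divides the seats two to one.
\end{example}

For disjoint parties, this is the familiar link between SNTV and the D'Hondt method \cite{Cox}. When approval sets overlap, it is not clear that entry and exit come to rest at all.

\begin{example}\label{ex:cycle}
Let $k=l=1$. Three voters approve $\{a,b\}$, two approve $\{b\}$ and four approve $\{c\}$. A voter abstains if she approves nobody who runs. Suppose the first three follow a \emph{broadcasting order} \cite{VCG} that puts $a$ before $b$. Then $a$ beats $b$ by $3:2$, $b$ beats $c$ by $5:4$, and $c$ beats $a$ by $4:3$. Every winner invites a successful challenge. If those voters toss a coin between $a$ and $b$ instead, then $b$ beats both rivals.
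\end{example}

So we ask for which voting behaviours an equilibrium always exists, and how representative the equilibria are.

\paragraph{Contribution}
In our basic model, candidates are ranked by expected votes and ties are broken by a fixed order. We treat \emph{strict} ballots, which must carry exactly $l$ marks as in \cite{VCG}, and \emph{capped} ballots, which may carry fewer. A sincere voter is \emph{impartial} if, in every contest among $k+1$ candidates, she treats alike those she approves, and also those she does not.

With impartial voters, pure equilibria exist on every profile. Up to tie-breaking, they are the local optima of an explicit Thiele rule, which is PAV for $l=1$ (Theorem~\ref{thm:thiele}). Every pure equilibrium meets the demands of EJR+ for all claims to at least $l$ seats (Theorem~\ref{thm:prop}). It also has positive diversity and welfare guarantees (Proposition~\ref{prop:div}). No parties and no coordination are needed.

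Our main theorem is the converse (Theorem~\ref{thm:unique}). Take any sincere voter who approves at least $l$ candidates, disapproves of at least $k+1-l$, and is not impartial. Then copies of her, together with impartial voters who approve one candidate each, form an election without a pure equilibrium. For capped ballots and $l=1$, this derives the PAV score from the existence of equilibria, with no proportionality axiom among the assumptions (Corollary~\ref{cor:char}). It also shows that broadcasting orders, on which the diversity gains in \cite{VCG} rest, can destabilise entry.

Section~\ref{sec:games} relaxes the model in three ways. First, we bound the expected representation of cohesive groups in every mixed equilibrium, allowing random ballots and voters who are only partly impartial. Second, for capped ballots and impartial voters, we let parties with overlapping support and more than $k$ candidates each choose how many to nominate. Pure equilibria still exist, and for $l=1$ they all lie in the core. Third, for $l=1$ and divisible votes, we let voters collude. The committees that can then be defended against every entrant are exactly those satisfying PJR+ with the Droop quota.

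\section{Related work}

The strategic analysis of LV has mostly concerned disciplined groups. Cox \cite{Cox} relates SNTV to D'Hondt, and Janson \cite{JansonThr} determines how large a coordinated group must be to secure a given number of seats. The games in \cite{VCG} are played by disjoint parties and yield lower quota in an approximate equilibrium, provided that $l$ is at most every party's lower quota. For general approval profiles, Haret et al.\ \cite{Haret} relate proportionality axioms to the equilibria of purpose-built games in which voters spend budgets.

Strategic candidacy is studied in \cite{Dutta} and, for committees, in \cite{Obr}. Our notion of an entry-proof committee is the approval analogue of the equilibrium of Greenberg and Shepsle \cite{GS}, which may fail to exist in their spatial model. Cechl\'arov\'a et al.\ \cite{Cech} show that stable party nominations exist for single-winner AV but need not exist for many ranked rules.

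Several of our ingredients are known. The harmonic potential for equal sharing is due to Rosenthal \cite{Ros}. An equally split vote equals a marginal contribution to the PAV score. This fact underlies Thiele's elimination method \cite{JansonPT}, the analysis of local search for PAV \cite{Aziz18}, and the uniform payments in \cite{BGP}. Local optima of PAV satisfy EJR \cite{Aziz18}, and also EJR+ with the Droop quota \cite{CE}. PAV is core-stable when voters approve whole parties \cite{BrillApp}. We adapt these arguments in Sections~\ref{sec:prop} and~\ref{sec:parties}. To our knowledge, it is new that these committees are the equilibrium outcomes of LV, and so is the converse.

The converse is inspired by results on cost sharing, where the existence of pure equilibria forces a generalised weighted Shapley value \cite{CRV,GMW}. There, players care about the size of their share, and fixed orders are among the admissible rules. Here only the rank of a share matters, and fixed orders are excluded. One step of our proof follows the characterisations of the Shapley value by balanced contributions \cite{Mye} and by a potential \cite{HM}. Lackner and Skowron \cite{LScons} characterise PAV axiomatically, with D'Hondt proportionality as one of the axioms.

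\section{Preliminaries}

As in \cite{VCG}, an \emph{election frame} $(N,C,k,l,A)$ consists of $n$ voters, $m$ candidates, a committee size $k$, a ballot limit $1\le l\le k$, and an approval set $A_i\subseteq C$ for each $i\in N$. We assume $m>k$. A \emph{committee} is a set of $k$ candidates, and a \emph{field} is a set of $k+1$ candidates. We write $N_c$ for the set of voters who approve $c$, and $X+c$ and $X-c$ for $X\cup\{c\}$ and $X\setminus\{c\}$. When the committee $W$ is clear, $u_i=|A_i\cap W|$.

We use the axioms of Brill and Peters \cite{BP} in their stronger form with the Droop quota \cite{CE}. For $1\le t\le k$, a group $S\subseteq N$ has a \emph{claim of level $t$} against $W$ if $|S|>tn/(k+1)$ and $S\subseteq N_c$ for some $c\notin W$. The committee satisfies \emph{EJR+ at level $t$} if every such group contains a voter with $u_i\ge t$. It satisfies \emph{PJR+ at level $t$} if $|W\cap\bigcup_{i\in S}A_i|\ge t$ for every such group. Without a stated level, the axioms refer to all levels. EJR+ implies PJR+, as well as justified representation (JR) and its extension EJR \cite{Aziz17}.

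Suppose that the candidates in $R$ run, where $|R|>k$, and that a voter approves $r$ of them. If $r\ge l$, a \emph{sincere} ballot marks $l$ of these $r$ candidates. If $r<l$, it marks all $r$. In the latter case a strict ballot also marks $l-r$ other members of $R$, and a capped ballot marks nobody else. Unless we say otherwise, results hold for either format.

\begin{definition}[Behaviour]
A \emph{behaviour} $b$ for an approval set assigns to each $R\subseteq C$ with $|R|>k$ a lottery over sincere ballots. We write $b(c,R)$ for the probability that $c$ is marked. The behaviour is \emph{impartial on $R$} if $b(\cdot,R)$ is constant on the approved members of $R$ and constant on the others. It is \emph{impartial} if it is impartial on every field.
\end{definition}

Choosing a sincere ballot uniformly at random is impartial. Following a broadcasting order or a personal ranking usually is not. An \emph{electorate} is a finite list of voters, each with an approval set and a behaviour $b_i$. The score of $c$ in $R$ is $s_{LV}(c,R)=\sum_{i\in N}b_i(c,R)$.

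Using expected votes models a large electorate, and we drop this simplification in Section~\ref{sec:mixed}. For $l=1$ and capped ballots, the scores of impartial voters are also the literal scores of satisfaction approval voting \cite{BK}.

\begin{definition}[Entry game]
Fix an electorate, a cost $\kappa\in(0,1)$ and a priority order on $C$. The candidates decide simultaneously whether to run. If at most $k$ run, they are all elected. Otherwise the $k$ with the highest scores are elected, with ties broken by priority. A candidate gets $1-\kappa$ if she is elected, $-\kappa$ if she runs and loses, and $0$ if she stays out.
\end{definition}

\begin{definition}[Entry-proof committee]
A committee $W$ is \emph{entry-proof} if $s_{LV}(c,W+c)\le s_{LV}(d,W+c)$ for all $c\notin W$ and $d\in W$.
\end{definition}

We identify a pure strategy profile with the set of candidates who run.

\begin{lemma}\label{lem:nash}
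Every pure Nash equilibrium of the entry game is an entry-proof committee. Every entry-proof committee is a pure Nash equilibrium for each priority order that ranks its members first.
\end{lemma}

\begin{proof}
If fewer than $k$ candidates run, an outsider gains by entering. If more than $k$ run, a loser gains by withdrawing. If a committee $W$ runs, its members get $1-\kappa>0$, so $W$ is an equilibrium exactly when every outsider $c$ would come last in $W+c$. This requires $W$ to be entry-proof. It also follows from entry-proofness if the members of $W$ win ties.
\end{proof}

\section{Equilibria}

\subsection{Impartial voters}

Consider an impartial voter who approves $r$ members of a field, where $1\le r\le k$. She marks each of them with probability $\min(1,l/r)$. She marks each other member with probability $0$ if ballots are capped, and with probability $\max(0,l-r)/(k+1-r)$ if they are strict. The difference between her two probabilities is
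\begin{equation}\label{eq:weights}
w_r=\min\Big(1,\frac lr\Big)\quad\text{(capped)},\qquad
w_r=\min\Big(\frac{k+1-l}{k+1-r},\frac lr\Big)\quad\text{(strict)}.
\end{equation}
The Thiele score with these weights is
\[
\Phi(W)=\sum_{i\in N}\ \sum_{r=1}^{|A_i\cap W|}w_r .
\]
For $l=1$, both formats give $w_r=1/r$, and $\Phi$ is the PAV score. For capped ballots and $l=k$, it is the AV score. We put $\gamma=w_1\in(0,1]$, so that $\gamma=1$ for capped ballots and $\gamma=(k+1-l)/k$ for strict ones. A committee is a \emph{local optimum} if replacing one of its members never increases $\Phi$.

\begin{theorem}\label{thm:thiele}
Suppose all voters are impartial. On every approval profile, the entry-proof committees are exactly the local optima of $\Phi$. The entry game has a pure equilibrium for every cost and every priority order.
\end{theorem}

\begin{proof}
We claim that for every field $R$ and all $c,d\in R$,
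\begin{equation}\label{eq:identity}
s_{LV}(c,R)-s_{LV}(d,R)=\Phi(R-d)-\Phi(R-c).
\end{equation}
A voter who approves both or neither of $c$ and $d$ contributes $0$ to each side. Suppose she approves $c$ but not $d$, and approves $r$ members of $R$. She contributes $w_r$ to the left side. She approves $r$ members of $R-d$ and $r-1$ members of $R-c$, so she also contributes $w_r$ to the right side. The remaining case is symmetric. Taking $R=W+c$ in \eqref{eq:identity} gives the first statement.

Now start from any committee $W$. If it is not an equilibrium, then for some outsider $c$ a member $d$ comes last in $W+c$. Replace $d$ by $c$. By \eqref{eq:identity}, either $\Phi$ increases, or $\Phi$ is unchanged and $c$ has higher priority than $d$. So no committee is visited twice, and the process ends in an equilibrium.
\end{proof}

The proof shows that equilibria need not be computed by anyone. Every sequence of successful challenges leads to one.

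\subsection{Other behaviours}

We now show that the cycle in Example~\ref{ex:cycle} reflects a general obstruction. A \emph{loyalist} of $a$ is an impartial voter who approves only $a$. With capped ballots, every voter who approves only $a$ is a loyalist.

\begin{theorem}\label{thm:unique}
Let $b$ be a behaviour for an approval set $X$ with $l\le |X|\le m-(k+1-l)$. If $b$ is not impartial, then some electorate consisting of copies of $b$ and of loyalists has no entry-proof committee. Its entry game has no pure equilibrium, whatever the cost and the priority order. The copies of $b$ can be an arbitrarily small fraction of this electorate.
\end{theorem}

We assume no symmetry of $b$ and no consistency between its choices in different fields. Say that $b$ \emph{has a potential} if there is a real function $\Psi$ on committees such that
\[
b(c,R)-b(d,R)=\Psi(R-d)-\Psi(R-c)
\]
for every field $R$ and all $c,d\in R$. The theorem follows from Lemma~\ref{lem:nash} and the next two lemmas.

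\begin{lemma}\label{lem:potential}
If a behaviour $b$ has no potential, then some electorate of copies of $b$ and loyalists has no entry-proof committee. The fraction of copies of $b$ can be arbitrarily small.
\end{lemma}

\begin{proof}
Call two committees adjacent if they differ in one member. For adjacent committees $W$ and $W'=W+c-d$, put
\[
g(W,W')=b(c,W+c)-b(d,W+c).
\]
Then $g(W',W)=-g(W,W')$, and a potential is a function with $\Psi(W')-\Psi(W)=g(W,W')$ for all adjacent pairs. The sum of $g$ around three committees contained in a common field telescopes to $0$.

\emph{Step 1: finding a cycle.} We claim that there are a set $Z$ of $k-1$ candidates and distinct $a_1,a_2,a_3\notin Z$ such that the sum of $g$ around $Z+a_1$, $Z+a_2$, $Z+a_3$ is not $0$. Suppose that all such sums vanish. Write $C_j=\{c_1,\dots,c_j\}$, with $C_m=C$. We construct a potential on the committees inside $C_j$ by induction on $j\ge k$.

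For $j=k$ there is only one committee. For $j>k$, a new committee has the form $Z+c_j$. Its old neighbours are the sets $Z+a$ with $a\in C_{j-1}\setminus Z$, and there is at least one. Define
\[
\Psi(Z+c_j)=\Psi(Z+a)+g(Z+a,Z+c_j).
\]
This does not depend on $a$, because the sum around $Z+a$, $Z+a'$, $Z+c_j$ vanishes. So the required equation holds between old and new committees. Two adjacent new committees $Z+c_j$ and $Z'+c_j$ lie in a common field with the old committee $Z\cup Z'$. The sum around these three is $0$, so the equation holds for the new pair too. For $j=m$ we obtain a potential for $b$, a contradiction.

\emph{Step 2: building the electorate.} Take $Z,a_1,a_2,a_3$ from Step 1, and read indices modulo $3$. Put $e_j=g(Z+a_{j+1},Z+a_j)$ and $\delta=e_1+e_2+e_3$. Exchanging $a_1$ and $a_2$ if necessary, we have $\delta>0$. The numbers $\delta/3-e_j$ sum to $0$, so there are $h_1,h_2,h_3\ge0$ with
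\[
e_j+h_j-h_{j+1}=\delta/3\qquad(j=1,2,3).
\]
Fix an integer $M>3/\delta$, and then any integer $K>(M/\gamma)\max(1,h_1,h_2,h_3)$. Take $M$ copies of $b$, and give each candidate $c$ a number $n_c$ of loyalists, in three tiers:
\[
n_c=\begin{cases}
3K & \text{if } c\in Z,\\
K+\lfloor Mh_j/\gamma\rfloor & \text{if } c=a_j,\\
0&\text{otherwise.}
\end{cases}
\]
Applying \eqref{eq:identity} to the loyalists gives, in every field $R$,
\[
s_{LV}(c,R)-s_{LV}(d,R)=M\big(b(c,R)-b(d,R)\big)+\gamma(n_c-n_d).
\]
If $c$ is in a higher tier than $d$, this is at least $\gamma K-M>0$. So no outsider of an entry-proof committee is in a higher tier than one of its members. The only committees left are $Z+a_1$, $Z+a_2$ and $Z+a_3$. But when $a_j$ challenges $Z+a_{j+1}$, her lead over $a_{j+1}$ is at least
\[
M(e_j+h_j-h_{j+1})-\gamma\ \ge\ M\delta/3-1\ >\ 0 .
\]
Hence no committee is entry-proof. The fraction of copies of $b$ tends to $0$ as $K$ grows.
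\end{proof}

\begin{lemma}\label{lem:impartial}
Let $b$ be a behaviour for a set $X$ with $|X|\ge l$ and $|C\setminus X|\ge k+1-l$. If $b$ has a potential, then it is impartial.
\end{lemma}

\begin{proof}
Let $b^\circ$ be an impartial behaviour for $X$. It has a potential by \eqref{eq:identity}. So the difference $\beta=b-b^\circ$ satisfies
\begin{equation}\label{eq:beta}
\beta(c,R)-\beta(d,R)=\Psi(R-d)-\Psi(R-c)
\end{equation}
on all fields, for some function $\Psi$. Call $|X\cap Y|$ the \emph{type} of a set $Y$. As both behaviours are sincere, $\beta(\cdot,R)$ sums to $0$ on $R\cap X$ and sums to $0$ on $R\setminus X$. Moreover, it vanishes on $R\setminus X$ if $R$ has type at least $l$, and it vanishes on $R\cap X$ if $R$ has type at most $l$. We show that $\Psi$ is constant.

\emph{Types $l-1$ and $l$.} On a field of type $l$ we have $\beta=0$, so $\Psi$ is constant on the committees inside it. Any two fields of type $l$ are linked by a sequence of single replacements within $X$ or within $C\setminus X$, and consecutive fields share a committee. By the bounds on $|X|$, fields of type $l$ exist, and every committee of type $l-1$ or $l$ lies in one. So $\Psi$ takes a single value on all these committees. We may assume that this value is $0$.

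\emph{Higher types.} Let $W$ have type $r>l$, and suppose that $\Psi=0$ on type $r-1$. Since $|W\setminus X|<k+1-l$, there is some $d\notin W\cup X$. Let $R=W+d$. Then $\beta(d,R)=0$, and \eqref{eq:beta} gives $\beta(c,R)=\Psi(W)$ for each $c\in R\cap X$. These values sum to $0$, so $\Psi(W)=0$.

\emph{Lower types.} Let $W$ have type $r<l-1$, and suppose that $\Psi=0$ on type $r+1$. Choose $c\in X\setminus W$, and let $R=W+c$. Then $\beta(c,R)=0$, and \eqref{eq:beta} gives $\beta(d,R)=\Psi(W)$ for each $d$ in the non-empty set $R\setminus X$. These values sum to $0$, so $\Psi(W)=0$.

By induction in both directions, $\Psi=0$ everywhere. So on each field $\beta(\cdot,R)$ is constant and sums to $0$. Hence $b$ and $b^\circ$ have the same marking probabilities on all fields.
\end{proof}

\begin{remark}
Some upper bound on $|X|$ is needed. Let $k=l=1$ and $X=C$, and take any non-constant $\Psi:C\to[0,1]$. Then $b(c,\{c,d\})=(1+\Psi(c)-\Psi(d))/2$ is a behaviour that has a potential and is not impartial. The proof of Theorem~\ref{thm:thiele} gives an equilibrium for every electorate whose behaviours all have potentials.
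\end{remark}

\section{Proportionality}\label{sec:prop}

By Lemma~\ref{lem:nash}, a guarantee for entry-proof committees holds in every pure equilibrium, whatever the cost and the priority order.

\begin{theorem}\label{thm:prop}
Suppose all voters are impartial, and let $W$ be entry-proof.
\begin{enumerate}
\item $W$ satisfies EJR+ at every level $t\ge l$.
\item Let $c\notin W$, let $S\subseteq N_c$ be non-empty, and put $q=(k+1)|S|/n$. The average $\bar u$ of $u_i$ over $S$ is at least $q-l$. If $q\ge 2l$, it is at least $q-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
An outsider $c$ has the lowest of the $k+1$ scores in $W+c$, and these scores sum to at most $ln$. So for every $S\subseteq N_c$,
\begin{equation}\label{eq:droop}
\sum_{i\in S}\min\Big(1,\frac l{u_i+1}\Big)\le s_{LV}(c,W+c)\le\frac{ln}{k+1}.
\end{equation}
If $t\ge l$ and $u_i<t$ for all $i\in S$, then each term is at least $l/t$, and so $|S|\le tn/(k+1)$. This proves the first part.

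For the second part, \eqref{eq:droop} says that the average term is at most $l/q$. We have
\begin{equation}\label{eq:convex}
\min\Big(1,\frac l{u+1}\Big)\ge\frac l{u+l}\qquad(u\ge0),
\end{equation}
and the right side is convex in $u$. Hence $l/(\bar u+l)\le l/q$, that is, $\bar u\ge q-l$.

Now let $q\ge2l$. The tangent to $l/x$ at $x=q$ is $2l/q-lx/q^2$. For $x>0$ it lies below both $l/x$ and $1$. Hence $2l/q-l(\bar u+1)/q^2\le l/q$, that is, $\bar u\ge q-1$.
\end{proof}

The proportionality degree \cite{Sko} of LV is left as a question in \cite{VCG}, and the second part bounds it in equilibrium. Take at least $tn/k$ voters with $t$ common candidates. Either all these candidates are elected, or the theorem applies with $q>t$. So the group has at least $t-l$ representatives on average, and at least $t-1$ if $t\ge2l$. No rule can guarantee more than $t-1$ for all committee sizes \cite{Aziz18,Sko}.

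The restriction to levels $t\ge l$ cannot be removed.

\begin{example}
Let $C=W+c$, and let $l$ voters approve only $c$. Let $k+1-l$ further voters (for strict ballots) or $k$ further voters (for capped ballots) approve exactly $W$. With impartial voters, all scores in $C$ equal $l$. So $W$ is entry-proof, although it ignores a unanimous group with a share of $l/(k+1)$ or $l/(k+l)$ of the voters. For $l\ge2$, this violates JR.
\end{example}

We can now put the two directions together. Let $\mathcal D$ be the family of approval sets of size at most $m-(k+1-l)$. A \emph{convention} assigns a behaviour to each set in $\mathcal D$. It is \emph{stable} if every profile over $\mathcal D$ has a pure equilibrium when voters follow it, for a given cost and priority order.

\begin{corollary}\label{cor:char}
With capped ballots, a convention is stable if and only if all its behaviours are impartial. If moreover $l=1$, then under any stable convention the entry-proof committees are exactly the local optima of PAV, and they all satisfy EJR+.
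\end{corollary}

\begin{proof}
Impartial conventions are stable by Theorem~\ref{thm:thiele}. Conversely, a set of size at most $l$ has only one sincere capped ballot in each field, and the resulting behaviour is impartial. In particular, the singletons, which belong to $\mathcal D$, provide loyalists. Theorem~\ref{thm:unique} then shows that a stable convention is impartial on the other sets of $\mathcal D$ as well. The last statement follows from Theorems~\ref{thm:thiele} and~\ref{thm:prop}.
\end{proof}

\section{Diversity}

Let $s_{CC}(W)$ be the number of voters with $u_i\ge1$, and let $s_{AV}(W)=\sum_i u_i$. On a fixed set of candidates, LV guarantees no positive fraction of the optimum of either score \cite{VCG}. In equilibrium it does, and the ballot limit moves the two bounds in opposite directions.

\begin{proposition}\label{prop:div}
Suppose all voters are impartial. If $W$ is entry-proof and $W^*$ is any committee, then
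\[
s_{CC}(W^*)\le\Big(1+\frac l\gamma\Big)s_{CC}(W),\qquad
s_{AV}(W^*)\le\Big(1+\frac1\gamma+\sqrt{\frac k{\gamma l}}\Big)s_{AV}(W).
\]
\end{proposition}

\begin{proof}
Put $w_{k+1}=l/(k+1)$. By \eqref{eq:weights}, we have $\gamma\min(1,l/r)\le w_r\le\min(1,l/r)$ for $1\le r\le k+1$. Fix $c\notin W$ and let $r_i=|A_i\cap(W+c)|$. Entry-proofness says that $\sum_{i\in N_c}w_{r_i}\le\sum_{i\in N_d}w_{r_i}$ for all $d\in W$. Averaging over $d$ and using $u_i\le r_i$ gives
\begin{equation}\label{eq:avg}
\gamma\sum_{i\in N_c}\min\Big(1,\frac l{u_i+1}\Big)\le\frac1k\sum_{i\in N}\min(u_i,l).
\end{equation}
The right side is at most $(l/k)s_{CC}(W)$. So at most $\frac{l}{\gamma k}s_{CC}(W)$ supporters of $c$ are unrepresented in $W$. Summing over $c\in W^*\setminus W$ gives the first bound.

Now write $U=s_{AV}(W)$, and suppose $N_c\ne\emptyset$. By \eqref{eq:convex}, convexity and \eqref{eq:avg},
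\[
\frac{\gamma l|N_c|^2}{U+l|N_c|}\le\frac Uk .
\]
So $U>0$, and $x=k|N_c|/U$ satisfies $\gamma lx^2\le k+lx$. Hence $x\le1/\gamma+\sqrt{k/(\gamma l)}$. The second bound follows from $s_{AV}(W^*)\le U+k\max_{c\notin W}|N_c|$.
\end{proof}

For capped ballots, the two guarantees are $1/(l+1)$ and $1/(2+\sqrt{k/l})$. At $l=1$ these are the bounds known for PAV \cite{LSguar}. The first is tight as $k$ grows. To see this, let $k$ voters approve exactly $W$, and give $l$ loyalists to each of $k-1$ outsiders. Then $W$ is entry-proof and represents $k$ voters, while the optimum is $k+(k-1)l$.

\section{More General Entry Games}\label{sec:games}

So far, strategies were pure, candidates acted alone and voters did not strategise. We relax these assumptions one at a time.

\subsection{Mixed strategies and random ballots}\label{sec:mixed}

By Theorem~\ref{thm:unique}, a slight bias among voters can remove all pure equilibria. We show that it does not remove approximate proportionality.

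\begin{definition}[Noisy entry game]
The players and payoffs are those of the entry game. When a set $R$ with $|R|>k$ runs, each voter $i$ independently draws a ballot $B_i\in[0,1]^R$ with $\sum_cB_i(c)\le l$, from a distribution depending on $i$ and $R$. The $k$ candidates with the largest realised totals are elected, under any fixed and possibly random tie-breaking rule. For $\rho\in(0,1]$, the voters are \emph{$\rho$-impartial} if
\[
\E[B_i(c)]\ge\rho\min\Big(1,\frac l{|A_i\cap R|}\Big)
\]
for all such $R$, all $i\in N$ and all $c\in A_i\cap R$.
\end{definition}

For example, a voter may choose a uniform sincere ballot with probability $\rho$ and follow a broadcasting order otherwise. The game is finite, so it has a mixed Nash equilibrium.

\begin{theorem}\label{thm:mixed}
Consider a noisy entry game with $\rho$-impartial voters. Let $S$ be a group with at least $t$ commonly approved candidates, and put
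\[
q=\frac{(k+1)|S|}n,\qquad \varepsilon=\frac{1-\kappa}2,\qquad
\eta=\frac{k+1}{2l\sqrt{\varepsilon n}},\qquad y=\frac{\rho q}{1+\eta}-l .
\]
If $y>0$, then in every Nash equilibrium, pure or mixed, the set $W$ of elected candidates satisfies
\[
\E\Big[\frac1{|S|}\sum_{i\in S}|A_i\cap W|\Big]\ \ge\ \kappa\cdot\min\Big\{t,\ \max\big(\varepsilon y,\ y-\sqrt{y/\varepsilon}\,\big)\Big\}.
\]
\end{theorem}

\begin{proof}
Let $p_d$ be the probability that $d$ runs, and let $\alpha_d=|S\cap N_d|/|S|$. Each candidate has a non-negative expected payoff, so $d$ is elected with probability at least $\kappa p_d$. The left side is therefore at least $\kappa\sum_d\alpha_dp_d$. If all common candidates of $S$ run with certainty, this is at least $\kappa t$.

Otherwise, some common candidate $c$ has $p_c<1$. Staying out is then a best response for her, so if she runs she loses with probability at least $1-\kappa=2\varepsilon$. Let $R'$ be the random set of other candidates who run, and put
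\[
Y=\sum_{d\in R'}\alpha_d=\frac1{|S|}\sum_{i\in S}|A_i\cap R'|,\qquad \mu=\E[Y]\le\sum_d\alpha_dp_d .
\]
Let $c$ run, and let $V$ be her realised total. Given $R'$ with $|R'|\ge k$, the variance of $V$ is at most $n/4$. By \eqref{eq:convex} and convexity, its mean is at least $\rho l|S|/(Y+l)$. By Chebyshev's inequality, $V$ falls short of its conditional mean by more than $\lambda=\sqrt{n/(4\varepsilon)}$ with probability at most $\varepsilon$.

Whenever $c$ loses, we have $|R'|\ge k$ and $V\le ln/(k+1)$. So with probability at least $2\varepsilon-\varepsilon=\varepsilon$,
\[
\frac{\rho l|S|}{Y+l}\le\frac{ln}{k+1}+\lambda=(1+\eta)\frac{ln}{k+1}.
\]
That is, $\Pr[Y\ge y]\ge\varepsilon$. Markov's inequality gives $\mu\ge\varepsilon y$. Also, $Y$ is a sum of independent variables with values in $[0,1]$, so its variance is at most $\mu$. If $\mu<y$, Chebyshev's inequality gives $\varepsilon\le y/(y-\mu)^2$. In either case, $\mu\ge y-\sqrt{y/\varepsilon}$.
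\end{proof}

Fix $\kappa$ and $\rho$, and let $t\ge\rho q$. As $n/k^2$ and $q/l$ grow, the bound becomes $(1-o(1))\kappa\rho q$. So if voters are nearly impartial and running costs nearly as much as a seat is worth, large cohesive groups get nearly their share, in expectation, in every equilibrium. The factor $\kappa$ cannot be improved in this generality, because cheap entry can sustain too many candidacies.

\begin{example}
Let $l=\rho=1$. Voters divide their vote equally among approved candidates who run, and ties are broken uniformly at random. Take $t$ with $\lceil\kappa t\rceil<t$, and $k\ge t$. A group $S$ of $tM$ voters approves the same $t$ candidates. There are $k-\lceil\kappa t\rceil$ other candidates, with $M+1$ loyalists each. If everybody runs, these others are elected, and each candidate of $S$ is elected with probability $\lceil\kappa t\rceil/t\ge\kappa$. This is an equilibrium in which $S$ gets $\lceil\kappa t\rceil$ seats. Yet $q\to t$ and $\eta\to0$ as $k$ and $M/k$ grow.
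\end{example}

\subsection{Parties with overlapping support}\label{sec:parties}

Let $C$ be partitioned into parties $P_1,\dots,P_g$, each with more than $k$ candidates. Each approval set is a union of parties, as in \cite{BrillApp}. In contrast to the games of \cite{VCG}, a voter may support several parties and takes no instructions.

In the \emph{nomination game}, party $P_j$ chooses its number $x_j$ of nominees. The election is held as in the entry game, with ties between parties broken by a fixed order of the parties. The payoff of $P_j$ is its number of seats minus $\kappa x_j$. A party can now add many candidates at once, for instance to dilute the votes of a rival.

A committee $W$ is in the \emph{core} if there is no non-empty group $S$ and set $T\subseteq C$ such that $|S|\ge|T|n/k$ and $|A_i\cap T|>u_i$ for all $i\in S$.

\begin{theorem}\label{thm:parties}
Suppose ballots are capped and voters are impartial on every set of more than $k$ candidates. Then the nomination game has a pure equilibrium. In every pure equilibrium, the nominees form an entry-proof committee. If $l=1$, this committee is in the core.
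\end{theorem}

\begin{proof}
For $x_j\ge1$, each nominee of $P_j$ has the score $\sum_i\min(1,l/r_i)$, where $i$ ranges over the supporters of $P_j$ and $r_i$ is the number of nominees that $i$ approves. We use this formula also when at most $k$ candidates run. Say that another party with nominees is \emph{ahead} of $P_j$ if its nominees have a higher score, or the same score and higher priority.

Fix the choices of all parties except $P_j$. In the difference between the scores of $P_j$ and a rival $P_h$, the voters who support both cancel. As $x_j$ increases, the contribution of those who support $P_j$ but not $P_h$ weakly decreases. The contribution of those who support $P_h$ but not $P_j$ is unchanged. So the set of parties ahead of $P_j$ can only grow. Hence
\[
f_j(x_j)=\max\Big(0,\ k-\sum_{h:\ P_h\text{ ahead of }P_j}x_h\Big)
\]
is non-increasing on $x_j\ge1$, and $P_j$ wins $\min(x_j,f_j(x_j))$ seats.

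If there are more than $k$ nominees, some party has $f_j(x_j)<x_j$. It can withdraw one nominee without losing a seat, which saves $\kappa$. If there are fewer than $k$, any party gains by adding one. So an equilibrium has exactly $k$ nominees.

Suppose there are exactly $k$. Withdrawing nominees loses $1-\kappa$ for each. If $P_j$ gains seats by adding $z\ge1$ nominees, then $f_j(x_j+1)\ge f_j(x_j+z)\ge x_j+1$, so adding one is already profitable. Therefore the profile is an equilibrium if and only if, whenever a party adds one nominee, all other parties with nominees are ahead of it. This condition implies that the committee is entry-proof.

If the condition fails for $P_j$ and a rival $P_h$, move one nomination from $P_h$ to $P_j$. By \eqref{eq:identity}, this either increases $\Phi$, or preserves $\Phi$ and moves a seat to a party of higher priority. Repeating the step ends in an equilibrium.

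Finally, let $l=1$. We argue as in \cite{BrillApp}. Each party has a candidate outside $W$, so \eqref{eq:droop} gives $\sum_{i\in N_c}1/(u_i+1)\le n/(k+1)$ for every $c\in C$. If $S\neq\emptyset$ and $|A_i\cap T|>u_i$ for all $i\in S$, then
\[
|S|\le\sum_{i\in S}\frac{|A_i\cap T|}{u_i+1}\le\sum_{c\in T}\sum_{i\in N_c}\frac1{u_i+1}\le\frac{|T|n}{k+1}<\frac{|T|n}{k}.\qedhere
\]
\end{proof}

On party-list profiles, Theorems~\ref{thm:prop} and~\ref{thm:parties} show that every pure equilibrium of this game gives each party its lower quota, provided that this party's lower quota is at least $l$.

\subsection{Colluding voters}

Finally, let $l=1$, and let voters respond strategically to a challenge. They may divide their vote in any way, sincerely or not. In the \emph{challenge game} of $c\notin W$ against $W$, a candidate with the lowest total in $W+c$ is dropped. The challenger is dropped whenever she is among the lowest, and other ties are broken by any fixed rule. A voter's utility is the number of approved candidates who remain.

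A ballot profile is a \emph{strong equilibrium} if no non-empty group can change its ballots so that all its members strictly gain. We call $W$ \emph{defensible} if, for every $c\notin W$, the challenge game has a strong equilibrium in which $c$ is dropped. In this game, more than $tn/(k+1)$ voters can protect any $t$ candidates. This is the proportional veto power of Moulin \cite{Mou}, and it leads to an exact description.

\begin{theorem}\label{thm:collude}
For $l=1$ and divisible votes, a committee is defensible if and only if it satisfies PJR+.
\end{theorem}

\begin{proof}
Suppose that a group $S\subseteq N_c$, with $c\notin W$, witnesses a violation at level $t$. The set $T=(W\cap\bigcup_{i\in S}A_i)+c$ has at most $t$ members. If the voters in $S$ divide their votes equally over $T$, each member of $T$ gets more than $n/(k+1)$ and is not dropped. Compared with any outcome that drops $c$, every voter in $S$ gains $c$ and loses nothing. So $W$ is not defensible.

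Conversely, let $W$ satisfy PJR+, and fix $c\notin W$. We look for ballots that give exactly $n/(k+1)$ to each member of $W$, and in which no supporter of $c$ gives anything to a member she disapproves of. For a non-empty $D\subseteq W$, the voters barred from all of $D$ form the set
\[
S_D=\{i\in N_c:A_i\cap D=\emptyset\}.
\]
Together they approve at most $k-|D|$ members of $W$. So PJR+ at level $k+1-|D|$ gives $|S_D|\le(k+1-|D|)n/(k+1)$. Thus at least $|D|n/(k+1)$ voters may vote in $D$. By the fractional version of Hall's theorem, the required ballots exist. Give all remaining votes to $c$. All totals are then equal, and $c$ is dropped.

Suppose a group gains by deviating, and let $d\in W$ be the candidate who is then dropped. Each deviator approves $c$ and disapproves of $d$, so she was giving nothing to $d$. Hence $d$ still has at least $n/(k+1)$ votes. As this is the lowest of the $k+1$ totals, they are all equal. Then $c$ is dropped, a contradiction.
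\end{proof}

By Theorems~\ref{thm:thiele} and~\ref{thm:prop}, every local optimum of PAV is defensible. In particular, defensible committees exist on every profile.

\section{Conclusions}

The representation that LV provides depends on who runs. With impartial voters, the pure equilibria of the entry game are, up to tie-breaking, the local optima of a Thiele rule, and the ballot limit determines which one. A single mark per voter gives PAV on every approval profile. Within the scope of Theorem~\ref{thm:unique}, impartiality is also necessary for pure equilibria to exist in all elections.

Our games assume that candidates know the electorate. As usual in such models, the pure equilibria of the basic game are uncontested, and it is the threat of entry that shapes the committee. Theorem~\ref{thm:mixed} covers contested elections, but uncertainty about the profile itself remains to be studied. We also leave open what happens with colluding voters when $l>1$, and with parties whose candidates differ in their support.

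\end{document}
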